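# A Finite Optimal Set of Auxiliary Random Variables for Almost Entropic Outer Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outer bounds for networks with correlated sources can be tightened by prescribing the entropies of auxiliary random variables, for which there are infinitely many choices. For memoryless sources on finite alphabets, and bounds taken over almost entropic polymatroids, we show that one finite choice is optimal. It consists of the binary partition variables of the source together with seven fair coins. On every network its bound is at least as tight as that of any other choice, at any block length. The bound equals the capacity region for a class of one-helper networks that includes the Gray–Wyner, Wyner–Ahlswede–Körner and Orlitsky–Roche problems. In contrast, the linear programming bound can underestimate the rate of a single link exponentially, whichever auxiliary variables are used.

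## I. Introduction

Let $(Y_1,Y_2)$ be uniform on $\{00,01,10\}$. Its support has three binary partitions, with indicators $Y_1$, $Y_2$ and $Y_1+Y_2$. Each has entropy $\log 3-2/3$, and any two or three have entropy $\log 3$. By a theorem of Thakor, Chan and Grant [1], these numbers determine the distribution up to relabelling.

Now let $h'$ be the entropy function of three equal fair bits, and $h''$ that of two independent fair bits and their sum modulo 2. The same numbers are the values of
$$(\log 3-4/3)\,h'+(2/3)\,h''. \tag{1}$$
They are therefore also the limiting entropy *rates* of a very different source, whose components share a common part. An outer bound that sees only rates cannot tell the two apart.

This raises the question: *Can finitely many entropies capture the correlation of a source when they are known only as rates, and is there a best choice of auxiliary variables?* To make it precise, we recall the network model of [1], [2].

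A network is a directed acyclic graph whose error-free links $e\in\mathcal E$ have capacities $C_e$. The sources are i.i.d. copies of $Y=(Y_s,s\in\mathcal S)$, which has finite support $\mathcal Y$. Each source is available at some nodes and demanded at others. Let $\mathcal R$ be the closed set of capacity tuples that allow a vanishing probability of error. Let $\Gamma$ denote the polymatroids and $\overline{\Gamma^*}$ the *almost entropic* ones, that is, the limits of entropy functions. All random variables take finitely many values, and logarithms are to base 2.

**Theorem 1 (Outer bound [2, Theorem 2]).** Let $K=(K_i,i\in\mathcal L)$ be jointly distributed with a block $Y^n$ of source symbols. Let $\mathcal R_K(\Delta)$ be the set of capacity tuples for which some $h\in\Delta$, on elements $Y_s,K_i,U_e$, satisfies the following.

1. $h(Y_A,K_I)=\frac1nH(Y_A^n,K_I)$ for all $A\subseteq\mathcal S$ and $I\subseteq\mathcal L$.
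2. Each message $U_e$ leaving a node, and each source demanded there, has zero entropy given the sources and messages available at that node.
3. $h(U_e)\le C_e$ for all $e$.

Then $\mathcal R\subseteq\mathcal R_K(\overline{\Gamma^*})\subseteq\mathcal R_K(\Gamma)$.

**Remark 1.** The theorem is stated in [2] for $n=1$. The general case follows by treating blocks as symbols.

The choice proposed in [1] is the set of partition variables of $Y$. For the source above, suppose that a sink demands $Y_2$ and has one link from a node holding $Y_1$ and one from a node holding $Y_2$. By (1), this choice admits the capacities $(\log3-4/3,\ 2/3)$. We will see that they are not achievable. Further auxiliary variables can improve the bound, but there is no evident reason why the improvements should ever stop. We prove that they do.

Auxiliary variables were also used to strengthen cut-set bounds in [3]. The characterisations of distributions in [1], [2], and by first-order formulae in [4], assume exact constraints, and deductions from exact constraints can fail on $\overline{\Gamma^*}$ [5]. The closest asymptotic results we know are those of Makarychev et al. [6], who recover the Gács–Körner theorem from unboundedly long chains of auxiliary variables, and Yashfe [7], who recovers a group from an almost entropic polymatroid.

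## II. Main results

### A. An optimal choice of auxiliary variables

For a random variable $Z$, let $\langle Z\rangle$ be the set of all $\{0,1\}$-valued functions of $Z$. Apart from constants and complements, these are the partition variables of [1]. Inside an entropy we identify $Z$ with $\langle Z\rangle$.

**Definition 1 (Models).** Let $R$ consist of seven independent fair coins, independent of $Y$. A *model* of $Y$ is an almost entropic polymatroid whose finite ground set contains $\langle Y,R\rangle$ and which agrees with $H$ on that set.

**Theorem 2 (Universality).** Let $h$ be a model of $Y$ and $\mathcal U$ a set of further elements of it. Let $n\ge1$, and let $(K_i,i\in\mathcal L)$ be any finite family jointly distributed with $Y^n$. Then there is an almost entropic polymatroid $g$ on $\{Y_s\}\cup\mathcal U\cup\{K_i\}$ that agrees with $h$ on $\{Y_s\}\cup\mathcal U$ and satisfies
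$$g(Y_A,K_I)=\tfrac1nH(Y_A^n,K_I)\qquad\text{for all }A\subseteq\mathcal S,\ I\subseteq\mathcal L.$$

*Proof:* See Appendix B. ∎

The difficulty is that a model is only a list of numbers, with no alphabet and no time index. Appendix A shows that a method of types nevertheless holds in it. Copies of its variables have a joint type, and their conditional entropies are at most those of the type.

### B. Single-letter description

The usual converse proofs identify an auxiliary variable by using the time index. Their conclusion survives in every model.

**Theorem 3 (Single-letterisation).** Let $h$ be a model of $Y$, let $U$ be a further element, and let $B\subseteq\mathcal S$. There is a random variable $V$, jointly distributed with $Y$, such that

1. $H(Y|Y_B,V)=h(Y|Y_B,U)$;
2. $H(Y_A|Y_B,V)\le h(Y_A|Y_B,U)$ for all $A\subseteq\mathcal S$;
3. $V-Y_A-Y$ is a Markov chain for every $A$ with $I_h(U;Y|Y_A)=0$.

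*Proof:* See Appendix C. ∎

### C. Applications: Network coding outer bounds

Write $\mathcal R^\star$ for $\mathcal R_K(\overline{\Gamma^*})$ with $n=1$ and $K=\langle Y,R\rangle$. Conditions 2 and 3 of Theorem 1 involve only sources and messages. Theorem 2, with $\mathcal U=\{U_e\}$, therefore gives the following.

**Corollary 1.** For every network and every source with finite support,
$$\mathcal R\subseteq\mathcal R^\star=\bigcap_{n,K}\mathcal R_K(\overline{\Gamma^*}).$$

In a *one-helper network*, a node holding $Y_A$ has a link of capacity $C_0$ to a relay, and the relay has unconstrained links to all sinks. Every sink holds $Y_B$. Sink $i$ demands $Y_{D_i}$, and has a private link of capacity $C_i\ge0$ from a source node holding at least $Y_{D_i}$. The Gray–Wyner, Wyner–Ahlswede–Körner and Orlitsky–Roche problems [8] are special cases.

**Corollary 2.** For a one-helper network, $\mathcal R^\star=\mathcal R$. Both consist of the tuples such that, for some $V-Y_A-Y$,
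$$C_0\ge I(Y_A;V|Y_B),\qquad C_i\ge H(Y_{D_i}|Y_B,V)\ \text{ for every sink }i. \tag{2}$$

*Proof:* Tuples satisfying (2) are achievable by the standard combination of Wyner–Ziv and Slepian–Wolf coding [8]. Conversely, let $h$ witness a point of $\mathcal R^\star$, and let $U$ be the helper's message. Then $h(U|Y_A)=0$, $C_0\ge I_h(U;Y|Y_B)$ and $C_i\ge h(Y_{D_i}|Y_B,U)$. Theorem 3 gives (2). ∎

**Example 1.** The capacities in the introduction sum to $H(Y_2)$. By (2), achieving them requires both $V-Y_1-Y_2$ and $V-Y_2-Y_1$. On the support $\{00,01,10\}$ this makes $V$ independent of $Y$, so $C_1\ge H(Y_2)>2/3$. Hence Corollaries 1 and 2 are false without the coins.

Nor can $\overline{\Gamma^*}$ be replaced by $\Gamma$ in Corollary 2.

**Theorem 4 (Linear programming gap).** There is $\kappa>0$ with the following property. For every sufficiently large $d$ divisible by 4, there is a one-helper network with a single sink and $C_1=0$ in which every achievable $C_0$ is at least $\kappa d$, although $\mathcal R_K(\Gamma)$ admits $C_0=\log d$ for all $n$ and $K$.

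*Proof:* See Appendix D. ∎

## III. Conclusion

For bounds over $\overline{\Gamma^*}$, the choice of auxiliary variables has a finite optimal solution that does not depend on the network. We have not shown that $\mathcal R^\star=\mathcal R$ for general networks, only that no other choice can reduce a gap between them. Nor do we claim that $\mathcal R^\star$ is computable, since membership in $\overline{\Gamma^*}$ is undecidable [7].

We made no attempt to minimise the number of coins. How many are needed? More fundamentally, must random variables whose entropy rates form a model be close to an i.i.d. source, or can they differ from one in some global way?

## Appendix A: Joint types

The words "function of", "equivalent" and "independent", when applied to elements of a polymatroid $h$, mean that the corresponding conditional entropies or mutual informations vanish. Almost entropic polymatroids form a closed convex cone, and are preserved by restriction, by grouping elements, and by the following operations.

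- *Copying over a base* ([9]; see [7, Lemma 16]). We may adjoin a copy of the ground set that has the same entropies, shares the base with the original, and is independent of the original given the base.
- *Contraction* [10, Lemma 1]. We may condition all entropies on an element.
- *Tightening* [10, Theorem 1]. For an element $x$, we may subtract $h(x|\text{all other elements})$ from the entropy of every set containing $x$.

We often use the following consequence of submodularity.

**(S)** Sets $X_i$ that are independent given $W$ remain independent after further conditioning on a function of $(X_i,W)$ for each $i$.

**Definition 2 (Charts and systems).** Let $\rho$ be a list of at least three independent fair coins, with $\langle\rho\rangle$ embedded in the ground set with its true entropies. A *chart* is a random variable $Z$ independent of $\rho$, together with an entropy-preserving extension of this embedding to $\langle Z,\rho\rangle$. The elements of $\langle Z\rangle$ are its *events*. A *system over $\rho$* is a finite family of charts, together with a set $N$ of elements that contains all their events and is independent of $\rho$.

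Arithmetic is modulo 2, and $\bar a=1+a$. For an event $a$ and $f\in\langle\rho\rangle$, expressions such as $fa$ and $f+a$ are evaluated in the chart of $a$. Events from different charts cannot be added or multiplied. We call them *equal* if the corresponding sets $\langle a,\rho\rangle$ are embedded identically.

Let $W$ consist of elements of $N$ and of variables $Z'$, each a function of one chart variable. To *copy the system over $W$* is to copy over the base formed by $W$, $\langle\rho\rangle$ and the sets $\langle Z',\rho\rangle$. If $N'$ is the copy of $N$, then
$$h(N,N',\rho)=2h(N)-h(W)+h(\rho)\ge h(N,N')+h(\rho).$$
Equality must hold. Hence the old and new charts together form a system, and $N,N'$ are independent given $W$.

For a list of events $\alpha=(a_1,\dots,a_m)$ and a nonzero sum $t$ of coins of $\rho$, define
$$\nu(\alpha)=h(t\,|\,N,t\bar a_1,\dots,t\bar a_m).$$
For actual sequences, this would be the fraction of positions at which all $a_i$ equal 1. Since $t$ is independent of $N$, we may replace $N$ by any subset containing $\alpha$. The value does not depend on $t$ either. Indeed, for another choice $t'$, conditioning on $t+t'$ changes neither value, and makes $t,t\bar a_i$ equivalent to $t',t'\bar a_i$.

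**Definition 3 (Resampling).** Let $\rho=(e,\rho')$ have at least four coins. To *resample $e$ on $\alpha$* is to copy over the base formed by $N$, the sets $\langle Z,\rho'\rangle$ for all charts $Z$, and the sets $\langle Z_i,e\bar a_i,\rho'\rangle$, where $Z_i$ is the chart of $a_i$.

This gives a new coin $e'$ and a system over $(e',\rho')$ with the same $N$. The base is equivalent to $(N,\rho',(e\bar a_i)_i)$. Therefore
$$e'\bar a_i=e\bar a_i,\qquad h(e'|\text{all earlier elements})=h(e'|\alpha,e)=\nu(\alpha). \tag{3}$$
We may resample $e$, or its copies, any number of times. By (3), the pairs $(Z,e')$, with $e'$ ranging over $e$ and all its copies, are then the charts of a system over $\rho'$.

Our first goal is to show that resampled coins really vary on $\alpha$.

**Lemma 1.** Let $g$ be a polymatroid on $\langle t,u,v\rangle$, for three coins $t,u,v$. Suppose that all true functional dependencies hold under $g$, and that any three elements determining $(t,u,v)$ are independent under $g$. Then $g(tu|u)$ and $g(t\bar u|u)$ are at least $g(t)/4$.

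*Proof:* Put $\tau=g(t)$ and $\lambda=g(tu|u)$. Comparing determining triples that differ in one place shows that $u$, $v$ and every $t+f(u,v)$ have entropy $\tau$. Since $g(tv|v)+g(t\bar v|v)\ge\tau$, we may assume, after complementing $v$ if necessary, that $g(t|v,t\bar v)\le\tau/2$. Conditioning on $t+v$ shows that $g(vu|u)=\lambda$.

Let $o=u\vee v$. Then $g(o)=g(t+o|t)\le\tau$. Also $g(o|u)\ge\tau-\lambda$, because $(u,o,vu)$ determines $v$. Thus $I_g(u;o)\le\lambda$.

Next, $t'=t+u$ is independent of $(u,v)$, and $t'\bar o=t\bar o$. Hence
$$g(u|o)=g(t'|o,t)\le g(t'|o,t'\bar o)=g(t|u,v,t\bar o)\le\lambda+\tau/2.$$
The last step uses $t\bar v=t\bar o+tu\bar v$. Adding the two bounds gives $\tau\le2\lambda+\tau/2$. The claim for $\bar u$ is symmetric. ∎

**Lemma 2 (Covering).** If each of $e_1,\dots,e_r$ is obtained by resampling $e$ on $\alpha$, then $\nu(\alpha,\bar e_1,\dots,\bar e_r)$ and $\nu(\alpha,e_1,\dots,e_r)$ are at most $(7/8)^r\nu(\alpha)$.

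*Proof:* By symmetry it suffices to treat $\tau_l=\nu(\alpha,\bar e_1,\dots,\bar e_l)$. Take three coins $t,u,v$ of $\rho'$. Let $X$ consist of $N,e,e_1,\dots,e_l$ and all products $f\bar a_i$ and $fe_j$, where $f\in\langle t,u,v\rangle$ and $j\le l$. We get an equivalent set if $f$ ranges only over a determining triple. By (S), every such triple is independent given $X$, and $h(t|X)=\tau_l$.

Put $d=e_{l+1}+u$. By (3), $h(d|X,t,u,v)=\nu(\alpha)$. On the other hand, $X$ determines each $d\bar a_i=e\bar a_i+u\bar a_i$, so $h(d|X)\le\nu(\alpha)$. Thus $d$ is independent of $(t,u,v)$ given $X$.

Choose $d^*\in\{d,\bar d\}$ with $h(td^*|X,d)\ge\tau_l/2$. The polymatroid
$$g(f_1,\dots,f_k)=h(f_1d^*,\dots,f_kd^*|X,d)$$
satisfies the hypotheses of Lemma 1. Let $u^*=\bar u$ if $d^*=d$, and $u^*=u$ otherwise, so that $u^*d^*=u^*e_{l+1}$. Since $t$ and $u$ are independent given $(X,d)$,
$$\tau_l/8\le g(tu^*|u)=h(tu^*e_{l+1}|X,d,u)\le h(te_{l+1}|X,e_{l+1})\le\tau_l-\tau_{l+1}.\qquad∎$$

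**Proposition 1 (Existence of types).** For a system over at least four coins, there is a joint distribution $\mu$ of the chart variables such that
$$\mu(a_1=\dots=a_m=1)=\nu(a_1,\dots,a_m)$$
for all events $a_i$. Under $\mu$, each chart variable has its own distribution, and equal events coincide. We call $\mu$ the *type* of the system.

*Proof:* We claim that, for all events $b,c_1,\dots,c_m$ and a coin $t$,
$$I_h(tb;t\bar b\,|\,N,tc_1,\dots,tc_m)=0. \tag{4}$$
Resample another coin $e$ on each single event $c_i$, $r$ times. Let $N^+$ consist of $N$, $e$ and all the copies. Let $T$ be the set of products $te'$, with $e'$ ranging over $e$ and its copies, and let $T'=\{te,tc_1,\dots,tc_m\}$.

For any original event $a$, the elements $ta,t\bar a$ are independent given $N^+$, and $te'$ is equivalent to $(tae',t\bar ae')$ given $N^+$. By (S),
$$I_h(ta;t\bar a|N^+,T)=0. \tag{5}$$
Taking $a=c_i$ and using Lemma 2,
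$$h(tc_i|N^+,T)=h(tc_i|N^+,T,t\bar c_i)\le(7/8)^r.$$
Conversely, $(N^+,T')$ determines $T$, because $te'=te'c_i+te\bar c_i$ when $e'$ was resampled on $c_i$. Now (5) with $a=b$ gives
$$I_h(tb;t\bar b|N,e,T')=I_h(tb;t\bar b|N^+,T')\le m(7/8)^r.$$
The left side does not depend on $r$, so it is zero. The same holds with $\bar e$ in place of $e$. Since $te$ and $t\bar e$ are independent given $(N,e)$, every list $L$ of products $ta$ satisfies
$$h(L|N)=h(L|N,e,te)+h(L|N,e,t\bar e).$$
This proves (4).

By (4), $\nu(\alpha)=\nu(\alpha,b)+\nu(\alpha,\bar b)$. Also $\nu(\emptyset)=1$. Hence $\nu$ defines a joint distribution of all events. Within one chart, $\nu$ is computed from true entropies and is the true probability. For equal events $a,a'$, we have $\nu(a,\bar a')=\nu(\bar a,a')=0$. ∎

We next show that an event which is nearly determined under $\mu$ is nearly determined under $h$. A *cell* of a list of events $c$ is a list obtained by complementing some of its members.

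**Lemma 3.** In a system over five coins, let $b$ be an event and $\mathcal C$ a set of cells of $c$. For $\alpha\in\mathcal C$ choose $b_\alpha\in\{b,\bar b\}$, and put $\delta=\sum_{\alpha\in\mathcal C}\nu(\alpha,\bar b_\alpha)$. Then, for every $r$,
$$h(b|c)\le1-\sum_{\alpha\in\mathcal C}\nu(\alpha)+(r+1)\delta+2(7/8)^r.$$

*Proof:* Resample $e$ on each $(\alpha,b_\alpha)$, $r$ times. Let $\mathbf e$ list $e$ and all its copies. By (3),
$$h(\mathbf e|b,c)=1+r\sum_{\mathcal C}\nu(\alpha,b_\alpha),\qquad h(\mathbf e|c)\le1+r\sum_{\mathcal C}\nu(\alpha).$$
Hence $h(b|c)\le r\delta+h(b|c,\mathbf e)$.

Take coins $t,u$ of $\rho'$, and define
$$w=u+t+b,\qquad s=u+be,\qquad s_{e'}=u\bar e'+we'\quad(e'\in\mathbf e).$$
Each $s_{e'}$ is a function of $(s,t,\mathbf e)$. To see this, note that $s_{e'}=(u+be')+te'$. For a copy made with $b_\alpha=\bar b$, the element $u+be'$ lies in the base and is $s$. For a copy made with $b_\alpha=b$, the element $u+\bar be'$ lies in the base and is $s+e$.

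Both $(s,t)$ and $(u,w)$ have entropy 2 given $(b,c,\mathbf e)$, so each pair is independent of $(b,c,\mathbf e)$. Also $b=u+w+t$, and $s_{e'}$ is a function of $(u,w,e')$. Therefore
$$h(b|c,\mathbf e)=h(b|c,\mathbf e,s,t)\le h(u,w|c,\mathbf e,(s_{e'}))=h(u,w|b,c,\mathbf e,(s_{e'})).$$
Given $(b,e')$, the element $s_{e'}$ determines $u\bar e'$ and $(u+t)e'$. So the last entropy is at most $\nu(\mathbf e)+\nu(\bar{\mathbf e})$, where $\bar{\mathbf e}$ lists the complements.

The system over the four coins $\rho'$ has a type, in which this sum is the probability that all members of $\mathbf e$ agree. By Lemma 2, that probability is at most $1-\sum_{\mathcal C}\nu(\alpha,b_\alpha)+2(7/8)^r$. ∎

Call an event $b$ *good* if its chart has two independent fair events $p,q$, with $p$ independent of $b$. Then $p$ is also good. The next proof applies Arıkan's transform [11] to a near-extremiser, in the manner of the doubling argument of [12].

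**Proposition 2 (Entropy bound).** In a system over five coins, every good event $b$ and every list of events $c$ satisfy
$$h(b|c)\le H_\mu(b|c).$$

*Proof:* Call $h(b|c)-H_\mu(b|c)$ the *excess*. Let $\Lambda\le1$ be its supremum over all almost entropic polymatroids, systems, good events and lists. By compactness, we can choose a sequence of instances whose excess tends to $\Lambda$ and along which $H_\mu(b|c)$ tends to the largest limit $\eta$ possible for such sequences.

In each instance, copy the system over $b$ and use the new chart of $b$. Its event $p$ is then independent of $(b,c)$, and so is $s=b+p$. Now copy over $(c,s)$, obtaining $b'$ and the good event $p'$. We have $h(b,b',s|c)=1+2h(b|c)$. Since $(b,s)$ is equivalent to $(b,p)$, and $(b',s)$ to $(p',s)$,
$$h(p'|c,p)+h(b|c,p,p')=2h(b|c). \tag{6}$$
Under $\mu$ we have $b+p=b'+p'$, and $b,b'$ have the same conditional probability $\theta$ of being 1 given $c$. Therefore
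$$H_\mu(p'|c,p)+H_\mu(b|c,p,p')=H_\mu(b,b'|c,p)=2H_\mu(b|c)-\xi. \tag{7}$$
Here $\xi\ge0$ is the expected relative entropy of $\mu(b,b'|c,p)$ with respect to two independent Bernoulli$(\theta)$ bits.

Subtract (7) from (6). The two excesses on the left are each at most $\Lambda$, and their sum is $2\Lambda+\xi-o(1)$. Hence $\xi\to0$, and both excesses tend to $\Lambda$. By the choice of $\eta$, it follows that $H_\mu(p'|c,p)\le\eta+o(1)$. By Pinsker's inequality,
$$H_\mu(p'|c,p)=H_\mu(b+b'|c,p)=\mathbb E\,H_2(2\theta(1-\theta))+o(1),$$
where $H_2$ is the binary entropy function. Thus $\mathbb E[H_2(2\theta(1-\theta))-H_2(\theta)]\le o(1)$.

The function in brackets is continuous and nonnegative, and vanishes only at $0$, $1/2$ and $1$. So, for fixed $0<\gamma<1/4$, the probability that $\theta$ is within $\gamma$ of one of these points tends to 1. Apply Lemma 3 to the cells where $\theta$ is within $\gamma$ of 0 or 1, with $\delta\le\gamma$. On the cells near $1/2$, the entropy of $b$ under $\mu$ is at least $H_2(1/2-\gamma)$. We obtain
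$$\Lambda\le1-H_2(1/2-\gamma)+(r+1)\gamma+2(7/8)^r.$$
Let $\gamma\to0$ and then $r\to\infty$. ∎

By the chain rule, Proposition 2 also holds when $b$ is a list of good events. Splitting such a list into two parts gives the following.

**Corollary 3.** If a list $X$ of good events in a system over five coins satisfies $h(X)\ge H_\mu(X)$, then $h=H_\mu$ on every sublist of $X$.

## Appendix B: Universality

*Proof of Theorem 2:* Every conditional distribution of $K$ given $Y^n$ is a limit of those in which $K$ is a function of $Y^n$ and finitely many fair coins. Since $\overline{\Gamma^*}$ is closed, we may assume that $K$ is such a function, of $k$ coins.

Write $R=(p,e,\rho)$, where $\rho$ has five coins. We first make three kinds of copies.

1. Copy over $\langle Y\rangle$ and use the new coins. Then $R$ is independent of $(Y,\mathcal U)$.
2. Copy repeatedly over $\langle R\rangle$, obtaining independent pairs $(Y^{(i)},\mathcal U^{(i)})$ for $i\le n$.
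3. Copy repeatedly over $\langle e,\rho\rangle$, obtaining new independent copies $p_1,\dots,p_k$ of $p$.

The charts $(Y^{(i)},p)$ and $p_j$ form a system over $(e,\rho)$, and we include all $\mathcal U^{(i)}$ in $N$. Put $X=(Y^{(1)},\dots,Y^{(n)},p_1,\dots,p_k)$, so that $h(X)=nH(Y)+k$. Each condition $X=x$ is a list of events, one from each chart.

For every binary function $\phi$ of $x$ and every $l\le r$, start from $e$ and resample successively on each list $X=x$ with $\phi(x)=1$. Each step resamples the coin produced by the previous step. Call the last coin $e_{\phi,l}$.

Let $\mathbf e$ list $e$ and all coins produced, including intermediate ones. Let $\Sigma$ be the sum of $\nu(X=x)$ over all steps. By (3),
$$h(\mathbf e|N)=h(\mathbf e|X)=1+\Sigma. \tag{8}$$
In the resulting system over $\rho$, all events of $X$ and $\mathbf e$ are good. Under its type $\mu$, the coin produced at a step agrees with its predecessor unless $X=x$. Consequently
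$$H_\mu(X,\mathbf e)\le nH(Y)+k+1+\Sigma=h(X,\mathbf e).$$
By Corollary 3, equality holds, and $h=H_\mu$ on all sublists of $(X,\mathbf e)$. Equality also identifies $\mu$: the components of $X$ and the coin $e$ are independent, and each step draws a fresh fair bit when $X=x$.

Group $O_\phi=(e_{\phi,l})_{l\le r}$ into one element. By this description and (8), the $O_\phi$ are independent of each other and of the $\mathcal U^{(i)}$, given $(X,e)$. Keep only $X$, $e$, the $\mathcal U^{(i)}$ and the $O_\phi$. Contract $e$, and tighten at every $O_\phi$.

The result $g_r$ is almost entropic, and the joint entropies of $X$ and the $\mathcal U^{(i)}$ are unchanged. For a sublist $X_0$ of $X$ and a set $\Phi$ of functions,
$$g_r(X_0,O_\Phi)=H_\mu(X_0,O_\Phi|e)-H_\mu(O_\Phi|X,e)=I_\mu(X;X_0,O_\Phi|e).$$
Under $\mu$, the word $(e_{\phi,l}+e)_{l\le r}$ is zero if $\phi(X)=0$, and consists of $r$ fresh fair bits otherwise. So the right side tends to $H(X_0,(\phi(X))_{\phi\in\Phi})$ as $r\to\infty$.

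Take a limit point of the $g_r$. Group the $n$ copies of each source and of each element of $\mathcal U$, and represent $K_i$ by $\{O_\phi:\phi\in\langle K_i\rangle\}$. Dividing by $n$ gives $g$. ∎

## Appendix C: Single-letterisation

We replace the missing time index by a random colour. Let $m$ be large, let $k=m^3$, and let $J$ be uniform on $\{1,\dots,k\}$ and independent of $(Y,R)$. Constants in $O(\cdot)$ depend only on $|\mathcal Y|$.

By Theorem 2 and one copy over $\langle Y\rangle$, we may assume that the ground set contains $\langle Y,J,R\rangle$ with its true entropies, and that $(J,R)$ is independent of $(Y,U)$. With $R=(p,e,\rho)$, the chart $(Y,J,p,e)$ forms a system over $\rho$ with $U\in N$. Every event of $(Y,J)$ is good.

Let $Y_A^{j}$ be $Y_A$ if $J=j$, and an erasure otherwise. For a set $M$ of colours, put $Y_A^M=(Y_A^j)_{j\in M}$. Partition the colours into $\mathcal P,\mathcal H,\mathcal F$, with $|\mathcal H|=\ell\ge1$. Let $J_0$ be $J$ with all values in $\mathcal H$ merged, and put
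$$W=(U,J_0,Y^{\mathcal P},Y_B^{\mathcal F}).$$
Let $j_1,\dots,j_m$ be independent and uniform on $\mathcal H$, and define
$$\sigma_A=\frac k\ell\sum_{j\in\mathcal H}h(Y_A^j|W,J),\qquad
\sigma_A^+=\mathbb E\,\frac k\ell\sum_{j\in\mathcal H}h(Y_A^j|W,J,Y^{j_1},\dots,Y^{j_m}).$$

**Lemma 4.** There is a random variable $V$, jointly distributed with $Y$, such that for all $A$,
$$\sigma_A^+\le H(Y_A|V)\le\sigma_A+O(m^{-1/4}).$$

*Proof:* For each $A$ and $j\in\mathcal H$, copy the system over $(W,J,Y_A^j)$, and let $Z_{A,j}$ be the copy of $Y_A$. Under the type $\mu$, we have $Z_{A,j}=Y_A$ whenever $J=j$. Put $Z^*=(Z_{A,j_i})_{A,i}$ and $V=(j_1,\dots,j_m,Z^*)$. We take $(Y,V)$ under $\mu$ conditioned on $J\in\mathcal H$, which leaves the distribution of $Y$ unchanged.

For fixed $j_1,\dots,j_m$, the copies $Z^*$ are independent of $Y$ given $(W,J,Y^{j_1},\dots,Y^{j_m})$. By Proposition 2,
$$h(Y_A^j|W,J,Y^{j_1},\dots,Y^{j_m})\le h(Y_A^j|J,Z^*)\le\tfrac1kH_\mu(Y_A|Z^*,J=j).$$
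Averaging gives the first inequality.

For the second, put $Z_A=(Z_{A,j})_{j\in\mathcal H}$. Since $W$ is a function of $(U,Y,J_0)$,
$$h(J|W)=h(J|W,Y_A)=\tfrac\ell k\log\ell.$$
By the construction of the copies,
$$h(Y_A,Z_A|W)\le(\ell+1)h(Y_A|W),\qquad h(Y_A,Z_A|W,J)=(\ell+1)h(Y_A|W)-\tfrac\ell k\sigma_A.$$
Thus $I_h(J;Y_A,Z_A|W)\le\frac\ell k\sigma_A$.

Let $Q$ be the empirical distribution of $Z_A$. When $J\in\mathcal H$, it is one of the $\ell Q(Y_A)$ indices with $Z_{A,j}=Y_A$. Proposition 2 gives
$$h(J|W,Y_A,Z_A)\le H_\mu(J|J_0,Y_A,Z_A)\le\tfrac\ell k\,\mathbb E\log(\ell Q(Y_A)),$$
where the expectation is conditional on $J\in\mathcal H$. Hence $\mathbb E\log(1/Q(Y_A))\le\sigma_A$.

Finally, the empirical distribution $\tilde Q$ of $Z_{A,j_1},\dots,Z_{A,j_m}$ is a function of $V$, and $\mathbb E|\tilde Q(Y_A)-Q(Y_A)|\le m^{-1/2}$. With $\gamma=m^{-1/4}$, Gibbs' inequality gives
$$H(Y_A|V)\le\mathbb E\log\frac{1+\gamma|\mathcal Y|}{\tilde Q(Y_A)+\gamma}\le\sigma_A+O(\gamma+m^{-1/2}/\gamma).\qquad∎$$

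*Proof of Theorem 3:* Let $\mathcal D$ be the set of vectors $(H(Y_A|V))_{A\subseteq\mathcal S}$, as $V$ varies. It is convex by time sharing and compact by the usual cardinality bound. Monotonicity of mutual information gives $\sigma_A-\sigma_A^+\le\sigma_{\mathcal S}-\sigma_{\mathcal S}^+$. We make this difference small by telescoping, as in [13].

Let $\sigma_A(i,f)$ be the average of $\sigma_A$ over partitions with $|\mathcal P|=i$ and $|\mathcal F|=f$. It lies in $[0,H(Y)]$ and is nonincreasing in $i$. Suppose that $\ell=k-i-f>m^2$. A given $j\in\mathcal H$ is among the samples with probability at most $m/\ell$. So the average of $\sigma_{\mathcal S}^+$ is at least $(1-m/\ell)\sigma_{\mathcal S}(i+m,f)$.

By Lemma 4 and convexity, $(\sigma_A(i,f))_A$ is within $\varepsilon(i,f)+O(m^{-1/4})$ of $\mathcal D$ in the maximum norm, where
$$\varepsilon(i,f)=\sigma_{\mathcal S}(i,f)-\sigma_{\mathcal S}(i+m,f).$$
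For fixed $f$, these differences sum to at most $mH(Y)$. Hence some $\ell\in(m^2,2m^2]$ satisfies $\sum_{i+f=k-\ell}\varepsilon(i,f)\le kH(Y)/m$. For this $\ell$, the vector
$$v_A=\frac1k\sum_{i+f=k-\ell}\sigma_A(i,f)$$
is within $o(1)$ of $\mathcal D$ as $m\to\infty$.

Let $\pi_0,\dots,\pi_{k-\ell}$ be uniformly random distinct colours, and let $M$ be their set. Then
$$v_A=\mathbb E\sum_i h\big(Y_A^{\pi_i}\,\big|\,U,J,Y^{\pi_{<i}},Y_B^{\pi_{>i}}\big). \tag{9}$$
By the chain rule,
$$v_{A\cup B}-v_B=\mathbb E\sum_ih\big(Y_A^{\pi_i}\,\big|\,U,J,Y_B^M,Y^{\pi_{<i}}\big)\le\mathbb E\,h(Y_A^M|U,J,Y_B^M),$$
with equality when $A=\mathcal S$. The right side is $h(Y_A|Y_B,U)+o(1)$, because $h(Y_{A'}|Y_{A'}^M,J)\le\frac\ell kH(Y)$ for every $A'$.

Now suppose that $I_h(U;Y|Y_A)=0$. When $v_{\mathcal S}-v_A$ is expanded by (9), its $i$th term is at least
$$h(Y|Y_A,U,J)-\sum_{j\ne\pi_i}h(Y^j|Y_A,J)=\tfrac1kH(Y|Y_A).$$
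Hence $v_{\mathcal S}-v_A\ge H(Y|Y_A)-o(1)$.

A limit point of $(v_A)_A$ lies in $\mathcal D$, and the corresponding $V$ has all three properties. ∎

## Appendix D: Linear programming gap

The source below is the distributed Deutsch–Jozsa problem of [14]. That quantum auxiliary systems can outperform classical ones in entropy optimisations was shown in [15].

*Proof of Theorem 4:* Let $Y_1$ be uniform on $\{\pm1\}^d$. With probability $1/d$ let $Y_2=Y_1$, and otherwise let $Y_2$ be uniform among the sign vectors orthogonal to $Y_1$. Let $Y_3$ indicate whether $Y_1=Y_2$. The helper holds $Y_1$, and the sink holds $Y_2$ and demands $Y_3$.

Given any $n$ and $K$, attach to each source symbol a $d$-dimensional quantum system in the pure state $Y_1/\sqrt d$. Let $U$ consist of these $n$ systems, and let $h$ be von Neumann entropy divided by $n$. This function is submodular by strong subadditivity. It is monotone because every element other than $U$ is classical, and it has the prescribed values on the sources and $K$.

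Purity gives $h(U|Y_1)=0$, and the dimension gives $h(U)\le\log d$. Measuring along the vector $Y_2$ reveals $Y_3$, so $h(Y_3|Y_2,U)=0$. Use $U$ on both links of the relay, and a constant on the private link. This shows that $\mathcal R_K(\Gamma)$ admits $C_0=\log d$.

Conversely, let $V$ satisfy (2) with $C_1=0$. If orthogonal vectors $x,x'$ were both possible values of $Y_1$ given $V=v$, then $(V,Y_2)=(v,x)$ would not determine $Y_3$. By the Frankl–Rödl theorem [16], there is $\kappa_0>0$ such that, for all large $d$ divisible by 4, a subset of $\{\pm1\}^d$ with no orthogonal pair has at most $2^{(1-\kappa_0)d}$ elements. Thus $I(Y_1;V)\ge\kappa_0d$. Moreover,
$$I(Y_1;Y_2)\le d-\Big(1-\frac1d\Big)\log\binom d{d/2}\le1+\log(d+1).$$
Hence $C_0\ge I(Y_1;V)-I(Y_1;Y_2)\ge\kappa_0d/2$ for all large $d$. ∎
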